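\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\q}{\mathbf{Q}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\epsilon}
\newcommand{\M}{\mathcal{M}}

\title{How Many Binomials Make a Poisson Binomial,\\ and of What Sizes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well Poisson binomial distributions can be approximated by sums of a few binomials.
A Poisson binomial distribution (PBD) of order $n$ counts the heads in $n$ independent coin flips with arbitrary biases.
Diakonikolas, Kane and Stewart~\cite{DKS} showed that, up to total variation error $\eps$, one needs only
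$O(\log(1/\eps))$ distinct biases, with multiplicities taken from a list of $(1/\eps)^{O(\log\log(1/\eps))}$ vectors.
We find the optimal form of both statements.

First, the worst-case error with $d<n$ distinct biases in $(0,1)$ is $\Theta(e^{-4Gd/\pi})$, uniformly in $n$,
where $G$ is Catalan's constant. The number of biases needed in the worst case is therefore $\frac{\pi}{4G}\ln(1/\eps)$, up to an additive error of less than $5$.

Second, the multiplicities hardly need to depend on the distribution. For $1/\eps\le n\le\poly(1/\eps)$,
a \emph{single} vector with $O(\log(1/\eps)\log\log(1/\eps))$ entries serves all PBDs of order $n$.
For any fixed $\gamma>0$, so do $\log^\gamma(1/\eps)$ vectors with $O(\log(1/\eps))$ entries.
Both bounds are optimal, and we determine the whole tradeoff between the number of vectors and their length.

Our upper bounds come from a differential equation that drives two biases together while barely moving the distribution.
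Its analysis also shows that the \emph{product} of the multiplicities, omitting the extreme biases, can be taken to be $\widetilde O(1/\eps^2)$.
\end{abstract}

\section{Introduction}

A sum of independent Bernoulli random variables is said to have a Poisson binomial distribution (PBD).
Approximating such a sum by a simpler one is an old topic in probability (see the survey~\cite{TT}),
and it underlies the known results on covering and learning PBDs~\cite{DP,DDS,DKSb,DKS}.
A single binomial, even after a shift, has constant error in the worst case.
Diakonikolas, Kane and Stewart~\cite{DKS} discovered that a few binomials do far better:
every PBD is $\eps$-close to an independent sum
\begin{equation}\label{eq:sum}
\Bin(m_1,q_1)+\dots+\Bin(m_k,q_k),\qquad k=O(\log(1/\eps)).
\end{equation}

This model has a continuous part, the $q_i$, and a discrete part, the multiplicities $m_i$.
Once the multiplicities are fixed, (\ref{eq:sum}) is an ordinary parametric family, polynomial in $k$ real variables.
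The learning algorithm of~\cite{DKS} therefore guesses the multiplicities from a list of super-polynomial length, and then solves for the $q_i$.

We ask whether there is anything to guess. \emph{Can the multiplicities be fixed in advance, without knowing the distribution?
How many binomials does that take, and exactly how many does it take when the multiplicities are free?}
We answer the second question up to an additive constant. We then show that, when the number of coins is polynomial in $1/\eps$,
fixing the multiplicities costs a factor of $\Theta(\log\log(1/\eps))$.

\subsection{Preliminaries.}
Throughout, $0<\eps\le1/10$ and
\[
L=\ln(1/\eps),\qquad G=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2},\qquad \kappa=\frac{4G}{\pi}=1.16624\ldots
\]
For a polynomial $f$, we write $\|f\|$ for the sum of the absolute values of its coefficients. This norm is submultiplicative.

\smallskip\noindent{\bf Poisson Binomial Distributions.}
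Let $\beta_p(z)=1+p(z-1)$. An \emph{$n$-PBD} $\p$ is a distribution whose generating function $f_\p$ is a product of $n$ factors $\beta_p$ with $p\in[0,1]$.
These $p$ are its \emph{parameters}, and they are determined by $\p$ and $n$. The total variation distance is $\dtv(\p,\q)=\frac12\|f_\p-f_\q\|$.
We can write
\begin{equation}\label{eq:pgf}
f_\p(z)=z^a\prod_{j=1}^D\beta_{p_j}(z)^{m_j},\qquad 0<p_1<\dots<p_D<1,\quad m_j\ge1 .
\end{equation}
We call $D$ the \emph{rank} of $\p$. It equals the number of distinct negative roots of $f_\p$.
We call $m_2,\dots,m_{D-1}$ the \emph{inner multiplicities} and denote their product by $M(\p)$, an empty product being $1$.
With $v_j=p_j(1-p_j)$, the variance of $\p$ is $\sum_jm_jv_j$.

\smallskip\noindent{\bf Universal Families.}
Let $\lambda=(\lambda_1,\dots,\lambda_k)$ be a partition of $n$.
An $n$-PBD has \emph{type} $\lambda$ if it is the law of an independent sum $\sum_i\Bin(\lambda_i,q_i)$ with $q_i\in[0,1]$.
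(The $q_i$ may coincide. An arbitrarily small perturbation makes them distinct.)
A family $\M$ of partitions of $n$ is \emph{$\eps$-universal} if every $n$-PBD is within distance $\eps$ of a PBD that has a type in $\M$.

\subsection{Our Results and Comparison to Prior Work.}
We begin with free multiplicities. Let $\mathcal E(n,d)$ be the supremum, over $n$-PBDs $\p$,
of the distance from $\p$ to the set of $n$-PBDs of rank at most $d$.

\begin{theorem}[The Exact Rate]\label{thm:rate}
There is an absolute constant $c>0$ such that for all $n>d\ge1$,
\[
c\,e^{-4Gd/\pi}\;\le\;\mathcal E(n,d)\;\le\;85\,e^{-4Gd/\pi}.
\]
For $n=d+1$ one can take $c=1/4$. For $d\ge2$, the upper bound is achieved by a PBD with the same mean and variance as the target.
\end{theorem}

Let $d(\eps)$ be the least rank that guarantees error at most $\eps$ for all $n$. Theorem~\ref{thm:rate} gives
\[
\frac{\pi}{4G}\ln(1/\eps)-2\;<\;d(\eps)\;<\;\frac{\pi}{4G}\ln(1/\eps)+5,\qquad \frac{\pi}{4G}=0.8574\ldots
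\]
The best previous estimate that we know of is $d(\eps)=\Theta(\log(1/\eps))$, from Theorem~2 of~\cite{DKS} and the remark after it.

Our second result says that, at essentially the same rank, the inner multiplicities can be made very small.

\begin{theorem}[Small Multiplicities Suffice]\label{thm:product}
Every $n$-PBD is within distance $\eps$ of an $n$-PBD $\q$ with the same mean and variance, such that $\q$ has rank at most $L/\kappa+6$ and
$M(\q)=O(L^4/\eps^2)$.
\end{theorem}

Thus all the inner multiplicities together can be written with $O(\log(1/\eps))$ bits.
A bound polynomial in $1/\eps$ is necessary (see the remark after Lemma~\ref{lem:rigid}), though we do not claim that the exponent $2$ is optimal.

We now fix the multiplicities in advance. Let $K(n,\eps,N)$ be the least $K$ for which there is an $\eps$-universal family
of at most $N$ partitions of $n$, each with at most $K$ parts.

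\begin{theorem}[Universal Multiplicities]\label{thm:universal}
Let $n\ge1/\eps$ and $N\ge1$, and put
\[
\Lambda=\ln(1/\eps)\cdot\Big(1+\frac{\ln\ln(1/\eps)}{\ln(2N)}\Big).
\]
Then, for absolute constants $c,C>0$,
\[
\max\Big\{c\Lambda,\ \log_2\frac{n+1}{N}\Big\}\;\le\;K(n,\eps,N)\;\le\;C\Lambda+4\log_2n ,
\]
and the upper bound is achieved by an explicit family.
In particular, $K(n,\eps,N)=\Theta(\Lambda)$ when $n\le\poly(1/\eps)$, and $K(n,\eps,N)=\Theta(\Lambda+\log n)$ when $N\le\sqrt n$.
\end{theorem}

The central case is $n=\poly(1/\eps)$. By Theorem~4 of~\cite{DKS}, every PBD of variance $\poly(1/\eps)$ is $\eps$-close to a shift of a PBD of that order,
and PBDs of larger variance are close to a single shifted binomial~\cite{PRCS}. In this case the bounds compare as follows.

\begin{center}
\begin{tabular}{lll}
\hline
 & number of vectors & length of each\\
\hline
Theorem~3 of~\cite{DKS} & $(1/\eps)^{O(\log\log(1/\eps))}$ & $O(\log(1/\eps))$\\
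Theorem~2 of~\cite{DKS} with~\cite{JC} & $1$ & $O(\log^2(1/\eps))$\\
This paper & $\log^\gamma(1/\eps)$, $\gamma\in(0,1]$ fixed & $\Theta(\gamma^{-1}\log(1/\eps))$\\
This paper & $1$ & $\Theta(\log(1/\eps)\log\log(1/\eps))$\\
\hline
\end{tabular}
\end{center}

So the list shrinks from super-polynomial in $1/\eps$ to an arbitrarily small power of $\log(1/\eps)$,
and at length $O(\log(1/\eps))$ it cannot shrink to $\log^{o(1)}(1/\eps)$.
Our families depend only on $n$, $\eps$ and $N$, whereas the list in~\cite{DKS} also uses an estimate of the variance.
These results are structural. The cost of fitting the $q_i$ for a given vector is a separate matter, which we do not address.

\subsection{Techniques.}
The proof in~\cite{DKS} divides $[0,1]$ into $O(\log\log(1/\eps))$ intervals and matches moments within each,
using Riener's theorem on symmetric polynomials~\cite{Rie}. Each interval contributes a $\poly(1/\eps)$ factor to the length of the list.

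We move all the parameters at once. Keeping the multiplicities fixed, we let neighboring parameters travel in opposite directions until two of them meet, or one reaches $0$ or $1$.
The velocities come from Lagrange interpolation, so the derivative of the generating function has a closed form.
Since the directions alternate, the total distance traveled is at most $1$.
It remains to show that the parameters move much faster than the distribution does.

We do this for two choices of velocities. For the first, the comparison is a weighted Chebyshev problem on $[0,1]$ with weight $p^k+(1-p)^k$.
It is solved by the Butterworth polynomials of filter design, and Catalan's constant enters through their value at $1$.
The same polynomials give the extremal PBD for the lower bound.
For the second choice, each inner multiplicity $m_j$ reduces the cost by a factor of $\sqrt{m_j}$, which gives Theorem~\ref{thm:product}.

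Theorem~\ref{thm:product} turns universality into a packing problem: it suffices to refine every partition whose parts, with four exceptions, have a small total number of bits.
We also prove a converse. Any list of multiplicities with sufficiently few bits is \emph{forced} by some PBD, in that every $\eps$-approximation must refine it.
Theorem~\ref{thm:universal} follows by solving the packing problem up to constants.

\subsection{Related Work.}
Approximation by one binomial was studied by Ehm~\cite{Ehm} and, with a shift, by Pek\"oz et al.~\cite{PRCS}.
Roos~\cite{Roos} obtained approximations of every order by signed measures, and we use one of his norm estimates (Lemma~\ref{lem:roos}).
Covers of the set of PBDs were constructed in~\cite{DP,DKSb}. For $n=\poly(1/\eps)$ their optimal size is $(1/\eps)^{\Theta(\log(1/\eps))}$~\cite{DKSb}.

Reducing to few distinct parameters goes back to Hoeffding~\cite{Hoe}.
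The case $k=0$ of our differential equation traces the curves on which the first $D-1$ weighted power sums are constant. These were studied by Arnold~\cite{Arn} and Kostov~\cite{Kos}.
Perturbing a real-rooted polynomial while retaining its repeated factors is also the idea of Riener's proof~\cite{Rie}.
What we add is the choice of velocities and the bounds on the length of the curve in total variation.

Building weighted Chebyshev polynomials from a factorization of the weight is a classical method of Markov, Bernstein and Szeg\H{o} (see~\cite{Ach}).
The case $n=d+1$ of Theorem~\ref{thm:rate} is a relative of the problem of finding the real-rooted polynomial farthest from the discriminant.
In the Bombieri--Weyl norm, that problem was studied by Raffalli~\cite{Raf} and solved by Kozhasov, Mourrain and Parusi\'nski~\cite{KMP}; the extremizer is again of Chebyshev type.
Finally, Jones and Carlsson~\cite{JC} found the shortest partition of $n$ that refines all partitions with at most $k$ parts. It has $O(k\log n)$ parts.
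Our Lemma~\ref{lem:pack} uses a greedy packing argument of the same kind as theirs.

\subsection{Organization.}
Section~\ref{sec:structure} proves Theorem~\ref{thm:product} and the upper bound in Theorem~\ref{thm:rate}.
Section~\ref{sec:universal} constructs the universal families. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open problems.

\section{Main Structural Result}\label{sec:structure}

Both upper bounds of this section follow by repeatedly lowering the rank. The cost of one step is bounded as follows.

\begin{theorem}\label{thm:merge}
Let $\p$ be an $n$-PBD of rank $D\ge3$ and variance $V$.
There are $n$-PBDs $\p'$ and $\p''$ of rank less than $D$, with the same mean and variance as $\p$, such that
\begin{enumerate}
\item[(i)] $\dtv(\p,\p')\le 2e^{-\kappa(D-3)}\min\big\{2\sqrt2,\ \sqrt{6D/V}\big\}$;
\item[(ii)] $\dtv(\p,\p'')\le \dfrac{2+\ln(1+8V)}{2\sqrt{M(\p)}}$.
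\end{enumerate}
\end{theorem}

We need two classical ingredients. Their short proofs are included in Appendix~\ref{app}.

\begin{lemma}[see~\cite{Roos}]\label{lem:roos}
For $0<p<1$, $v=p(1-p)$ and integers $m,k\ge1$, we have
$\|(1-z)^k\beta_p^{m-1}\|\le\sqrt{k!}\,(mv)^{-k/2}$.
\end{lemma}

For $k\ge1$, the \emph{Butterworth polynomial}~\cite{But} $B_k(s)$ is the monic real polynomial whose roots are the $k$ roots of $1+(-s^2)^k$ with negative real part.
We set $B_0=\sqrt2$.

\begin{lemma}\label{lem:butter}
For $k\ge0$ and real $t$, we have $|B_k(it)|^2=1+t^{2k}$. Moreover, $e^{\kappa k}\le B_k(1)^2\le2e^{\kappa k}$.
\end{lemma}

For a real polynomial $S$, define the real polynomial $H_S$, of the same degree, by
\begin{equation}\label{eq:H}
H_S(s^2)=\tfrac12\big(S(s)^2+S(-s)^2\big),\qquad\text{so that}\qquad H_S(-t^2)=\mathrm{Re}\big(S(it)^2\big)\quad\text{for real }t.
\end{equation}
Let $\varphi_k(p)=p^k+(1-p)^k$ and $h_k(p)=p^kH_{B_k}(1-1/p)$.
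Then $h_k$ is a polynomial of degree $k$ with leading coefficient $A_k=H_{B_k}(1)$.
Lemma~\ref{lem:butter}, with $t^2=(1-p)/p$, gives
\begin{equation}\label{eq:cheb}
|h_k|\le\varphi_k\ \text{ on }[0,1],\qquad A_k\ge\tfrac12e^{\kappa k}.
\end{equation}

The next lemma describes the motion of the parameters. We write $\omega_j=\prod_{i\ne j}(p_j-p_i)$.

\begin{lemma}\label{lem:flow}
Let $\p$ be as in (\ref{eq:pgf}), and let $0\le k\le D-3$. Starting from its parameters, consider the system
\begin{equation}\label{eq:flow}
\dot p_j=\frac{\varphi_k(p_j)}{m_j\,\omega_j},\qquad 1\le j\le D .
\end{equation}
The solution converges, at a finite time $T$, to the parameters of an $n$-PBD $\p_T$ of rank less than $D$.
The mean and variance are constant along the way. Each $p_j$ is monotone, and
\begin{equation}\label{eq:length}
\int_0^T\sum_j|\dot p_j|\,dt\le1,\qquad
\dtv(\p,\p_T)\le\int_0^T\Big\|(1-z)^{D-k}\prod_j\beta_{p_j}^{m_j-1}\Big\|\,dt .
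\end{equation}
\end{lemma}

\begin{proof}
The vector field is smooth on the open simplex $\{0<p_1<\dots<p_D<1\}$. Let $[0,T)$ be the maximal interval of existence there.
The sign of $\dot p_j$ is $(-1)^{D-j}$, and $|\dot p_j|\ge2^{-k}/m_j$. Hence $T$ is finite and each $p_j$ has a limit.
By maximality the limit point lies on the boundary of the simplex, so the rank drops.

Two neighbors $p_j,p_{j+1}$ either move apart throughout, or approach each other throughout without crossing.
In both cases $\sup_tp_j\le\inf_tp_{j+1}$. The intervals swept by the parameters thus have disjoint interiors, which gives the first bound in (\ref{eq:length}).

By Lagrange interpolation, $\varphi_k(p)=\sum_j\frac{\varphi_k(p_j)}{\omega_j}\prod_{i\ne j}(p-p_i)$.
Substitute $p=1/(1-z)$ and multiply by $(1-z)^{D-1}$. Since $(1-z)(p-p_i)=\beta_{p_i}(z)$, we obtain
\[
(1-z)^{D-1-k}\big(1+(-z)^k\big)=\sum_jm_j\dot p_j\prod_{i\ne j}\beta_{p_i}(z).
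\]
As $\partial_p\beta_p=z-1$, the time derivative of the generating function (\ref{eq:pgf}) is therefore
\[
\dot f(z)=-z^a\big(1+(-z)^k\big)(1-z)^{D-k}\prod_j\beta_{p_j}(z)^{m_j-1}.
\]
This is divisible by $(1-z)^3$, so the mean and variance are constant.
The second bound in (\ref{eq:length}) follows from $\dtv(\p,\p_T)\le\frac12\int_0^T\|\dot f\|\,dt$ and $\|1+(-z)^k\|=2$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:merge}}]
(i) Apply Lemma~\ref{lem:flow} with $k=D-3$. At a given time let $x=\max_jm_jv_j$, and note that $x\ge V/D$.
The polynomial $p(1-p)h_k(p)$ has degree $D-1$ and leading coefficient $-A_k$.
Comparing leading coefficients in its Lagrange interpolation formula, and using (\ref{eq:cheb}) and (\ref{eq:flow}), we get
\[
A_k=\Big|\sum_j\frac{v_jh_k(p_j)}{\omega_j}\Big|\le\sum_jm_jv_j|\dot p_j|\le x\sum_j|\dot p_j| .
\]
Each $\beta_p$ has norm $1$, so in (\ref{eq:length}) we may keep only the index $j$ that attains $x$.
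We apply Lemma~\ref{lem:roos} either to two of the three factors $1-z$, bounding the third by $2$, or to all three. This gives
\[
\Big\|(1-z)^3\prod_j\beta_{p_j}^{m_j-1}\Big\|\le\frac{\min\{2\sqrt2,\sqrt{6/x}\}}{x}
\le\frac{\min\{2\sqrt2,\sqrt{6D/V}\}}{A_k}\sum_j|\dot p_j| .
\]
Integrating, and using (\ref{eq:length}) and $A_k\ge\frac12e^{\kappa(D-3)}$, proves (i).

\smallskip
(ii) Apply Lemma~\ref{lem:flow} with $k=0$, so that $m_j|\dot p_j|=2/|\omega_j|$.
Write $M=M(\p)$ and $\alpha_j=\min\{2,(m_jv_j)^{-1/2}\}$. Assigning one factor $1-z$ to each index $j$, Lemma~\ref{lem:roos} gives
\begin{equation}\label{eq:speed}
\Big\|(1-z)^D\prod_j\beta_{p_j}^{m_j-1}\Big\|\le\frac{\alpha_1\alpha_D}{\sqrt M}\prod_{1<j<D}v_j^{-1/2}.
\end{equation}
The last product is controlled by the speeds of the two extreme parameters. Indeed,
$|\omega_1|\le(1-p_1)\prod_{1<j<D}p_j$ and $|\omega_D|\le p_D\prod_{1<j<D}(1-p_j)$, and so
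\[
\prod_{1<j<D}v_j^{-1}\le\frac{(1-p_1)\,p_D}{|\omega_1\omega_D|}=\frac14\cdot m_1(1-p_1)|\dot p_1|\cdot m_Dp_D|\dot p_D| .
\]
We have $\alpha_1^2m_1(1-p_1)\le\min\{4m_1,1/p_1\}$ and $\alpha_D^2m_Dp_D\le\min\{4m_D,1/(1-p_D)\}$.
By the AM--GM inequality, (\ref{eq:speed}) is at most
\[
\frac1{4\sqrt M}\Big(\min\Big\{4m_1,\frac1{p_1}\Big\}|\dot p_1|+\min\Big\{4m_D,\frac1{1-p_D}\Big\}|\dot p_D|\Big).
\]
We integrate the first term in the parentheses, using that $p_1$ is monotone.
The times with $p_1\ge1/2$ contribute at most $\ln2$.
At all other times $u=m_1p_1\le2m_1v_1\le2V$, so these contribute at most $\int_0^{2V}\min\{4,1/u\}\,du\le1+\ln(1+8V)$.
The second term is symmetric, and (ii) follows.
\end{proof}

\begin{proof}[{\bf Proof of the upper bound in Theorem~\ref{thm:rate}}]
For $d=1$ the bound exceeds $1$. For $d\ge2$, apply Theorem~\ref{thm:merge}(i) until the rank is at most $d$.
Each rank occurs at most once, so the total error is at most
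\[
\sum_{D>d}4\sqrt2\,e^{-\kappa(D-3)}=\frac{4\sqrt2\,e^{2\kappa}}{1-e^{-\kappa}}\,e^{-\kappa d}<85\,e^{-\kappa d}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:product}}]
Let $V$ be the variance and $C$ a large absolute constant.
If $V\ge C/\eps^2$, apply Theorem~\ref{thm:merge}(i) until the rank is at most $2$.
The error is at most $\sum_{D\ge3}2e^{-\kappa(D-3)}\sqrt{6D/V}\le\eps$, and the result has no inner multiplicities.

Otherwise, let $d=\lceil\ln(170/\eps)/\kappa\rceil\le L/\kappa+6$, and first reduce the rank to at most $d$, with error at most $\eps/2$. Put
\[
M_0=d^2\big(2+\ln(1+8V)\big)^2/\eps^2=O(L^4/\eps^2).
\]
As long as the product of the inner multiplicities exceeds $M_0$, the rank is at least $3$ and we apply Theorem~\ref{thm:merge}(ii).
There are at most $d$ such steps, and each has error at most $\eps/(2d)$.
\end{proof}

\section{Universal Families of Multiplicities}\label{sec:universal}

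We say that a partition $\lambda$ \emph{refines} a partition $\mu$ if the parts of $\lambda$ can be divided into groups whose sums are the parts of $\mu$.
In that case every PBD of type $\mu$ also has type $\lambda$.

Our partitions consist of powers of two, apart from one remainder.
Given a sequence $a=(a_b)_{b\ge0}$ of positive integers, list $a_0$ copies of $1$, then $a_1$ copies of $2$, then $a_2$ copies of $4$, and so on.
Stop as soon as the sum is at least $n$, and decrease the last entry so that the sum is exactly $n$.
Call the result $\lambda(a)$. It has at most $\sum_{0\le b\le\log_2n}a_b$ parts.

\begin{lemma}\label{lem:pack}
Let $\mu$ be a partition of $n$ that has, for every $b\ge0$, at most $a_b$ parts of size at least $2^b$. Then $\lambda(a)$ refines $\mu$.
\end{lemma}

\begin{proof}
Regard the $\mu_j$ as capacities of bins, and insert the entries of $\lambda(a)$ from last to first.
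Suppose the current entry was listed as a copy of $2^b$. The total free space equals the sum of the entries not yet inserted, so it is strictly greater than
\[
\sum_{b'<b}a_{b'}2^{b'}\;\ge\;\sum_j\ \sum_{b'<b:\ 2^{b'}\le\mu_j}2^{b'}\;\ge\;\sum_j\min\{\mu_j,2^b-1\}.
\]
Some bin $j$ therefore has free space greater than $\min\{\mu_j,2^b-1\}$. This free space is at most $\mu_j$, so it is at least $2^b$, and the entry fits.
At the end all bins are full, since both partitions sum to $n$.
\end{proof}

\begin{proof}[{\bf Proof of the upper bound in Theorem~\ref{thm:universal}}]
There is a positive integer $W=O(L)$ such that every PBD $\q$ produced by Theorem~\ref{thm:product} satisfies $\sum_{1<j<D}(1+\log_2m_j)\le W$.
Let $s=1+\lfloor\log_2W\rfloor$ and $r=1+\lfloor\log_4N\rfloor$.
For $0\le i<s$ let $I_i=\{b:2^i\le b+1<2^{i+1}\}$. These sets cover $\{0,\dots,W-1\}$.
Divide the indices $0,\dots,s-1$ into $r$ groups, possibly empty, of size at most $\lceil s/r\rceil$, and let $u(i)$ be the group containing $i$.

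For each vector $(k_1,\dots,k_r)$ of positive integers with sum $2r-1$, define
\[
a_b=4+\Big\lfloor\frac{2W\,k_{u(i)}}{2^i\,r}\Big\rfloor\quad\text{for }b\in I_i,\ 0\le i<s,
\]
and $a_b=4$ for all other $b$. Let $\M$ consist of the resulting partitions $\lambda(a)$.
Then $|\M|\le\binom{2r-2}{r-1}\le4^{r-1}\le N$. Since $|I_i|=2^i$, each member of $\M$ has at most
\[
4(1+\log_2n)+\sum_{i<s}\frac{2Wk_{u(i)}}{r}\le4(1+\log_2n)+4W\lceil s/r\rceil=4\log_2n+O(\Lambda)
\]
parts.

It remains to show that each $\q$ as above has a type in $\M$.
Let $\mu$ be the partition of $n$ formed by the multiplicities of all its distinct parameters.
Besides the inner multiplicities it has at most four parts, belonging to $0$, $p_1$, $p_D$ and $1$.
Let $c_b$ be the number of inner multiplicities that are at least $2^b$.
This sequence is nonincreasing and has sum at most $W$, so $c_b=0$ for $b\ge W$.

Put $y_i=2^ic_{2^i-1}$. Then $y_0=c_0$, and $y_i\le2\sum_{2^{i-1}\le b<2^i}c_b$ for $i\ge1$. Hence $\sum_iy_i<2W$.
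Let $Y_u$ be the largest $y_i$ in group $u$, or $0$ if the group is empty.
The integers $1+\lfloor rY_u/(2W)\rfloor$ have sum at most $2r-1$, so one of our vectors satisfies $k_u\ge rY_u/(2W)$ for all $u$.
For this vector and $b\in I_i$, we have $c_b\le y_i/2^i\le2Wk_{u(i)}/(2^ir)$.
Thus $c_b+4\le a_b$ for all $b$, and $\lambda(a)$ refines $\mu$ by Lemma~\ref{lem:pack}.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

\subsection{The Number of Binomials.}
We construct a PBD whose generating function oscillates so strongly on the negative axis that its sign changes survive a small perturbation.

\begin{lemma}\label{lem:extremal}
For every $D\ge2$ there are a $D$-PBD $\p$ and a number $\eta\ge\frac14e^{-\kappa(D-1)}$ such that:
\begin{enumerate}
\item[(i)] every $D$-PBD $\q$ with $\dtv(\p,\q)<\eta$ has rank $D$;
\item[(ii)] every PBD $\q$, of any order, with $\dtv(\p,\q)\le\eta/4$ has rank at least $D-5$.
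\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(s)=(1+s)B_{D-1}(s)$, and let $H=H_S$ be as in (\ref{eq:H}).
Then $H$ is monic of degree $D$, $H(0)=1$, and $H(1)=2B_{D-1}(1)^2$.
Put $\eta=1/H(1)$. Lemma~\ref{lem:butter} gives the stated bound on $\eta$.

Let $w(x)=(1+x)(1+x^{D-1})$, so that $|S(it)|^2=w(t^2)$.
All roots of $S$ have negative real part, so $\theta(t)=\arg S(it)$ increases from $0$ to $D\pi/2$ as $t$ goes from $0$ to $\infty$.
Since $H(-t^2)=w(t^2)\cos2\theta(t)$, there are points $0=x_0<x_1<\dots<x_{D-1}$ with
\[
H(-x_j)=(-1)^jw(x_j).
\]
Also, $H(-x)$ has sign $(-1)^D$ for large $x$. Hence $H$ has $D$ negative roots $-\xi_1,\dots,-\xi_D$, with $x_{j-1}<\xi_j<x_j$, where $x_D=\infty$.
It follows that $\eta H$ is the generating function of a $D$-PBD $\p$.

For $x\ge0$, the numbers $0$ and $(-x)^i$, $0\le i\le D$, lie in an interval of length $(1+x)\max\{1,x^{D-1}\}\le w(x)$.
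So for any distribution $\q$ on the nonnegative integers,
\begin{equation}\label{eq:head}
\Big|\sum_{i=0}^D\q(i)(-x)^i-\eta H(-x)\Big|\le\dtv(\p,\q)\,w(x).
\end{equation}
In case (i), this shows that $f_\q(-x_j)$ has sign $(-1)^j$ for all $j<D$.
Moreover $\p(D)=\eta$, so $\q(D)>0$ and $f_\q(-x)$ has sign $(-1)^D$ for large $x$. Thus $f_\q$ has $D$ distinct negative roots.

For (ii), assume $D\ge6$. We must also bound the terms of degree greater than $D$.
Let $\sigma=\sum_j\xi_j$, which is at least $1$ because $\prod_j\xi_j=1$.
As $\p(D)=\eta$ and $\p(D-1)=\eta\sigma$, we have $\q(D)\le5\eta/4$ and $\q(D-1)\ge3\eta\sigma/4$.
A PBD is supported on an interval and is log-concave, by Newton's inequalities. Therefore
\[
\q(D+i)\le\frac{5\eta}4\Big(\frac5{3\sigma}\Big)^i\qquad(i\ge0).
\]
If $j\le D-5$, at least five of the $\xi_i$ exceed $x_j$, so $x_j\le\sigma/5$ and
\[
\sum_{i\ge1}\q(D+i)\,x_j^{D+i}\le\frac{5\eta}4x_j^D\sum_{i\ge1}3^{-i}\le\frac58\eta\,w(x_j).
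\]
Together with (\ref{eq:head}), this gives $|f_\q(-x_j)-\eta H(-x_j)|\le\frac78\eta\,w(x_j)$.
So $f_\q$ alternates in sign at $-x_0,\dots,-x_{D-5}$, and has at least $D-5$ distinct negative roots.
\end{proof}

\begin{proof}[{\bf Proof of the lower bound in Theorem~\ref{thm:rate}}]
If $n\le d+5$, part (i) with $D=n$ gives $\mathcal E(n,d)\ge\frac14e^{-\kappa(n-1)}$.
If $n\ge d+6$, take $D=d+6$ and add $n-D$ parameters equal to $0$. Part (ii) gives $\mathcal E(n,d)\ge\frac1{16}e^{-\kappa(d+5)}$.
\end{proof}

\subsection{The Number of Multiplicity Vectors.}
The following lemma is a converse to Theorem~\ref{thm:product}.

\begin{lemma}\label{lem:rigid}
Let $t_1\ge\dots\ge t_D$ be positive integers, $D\ge1$, such that $\Pi=\prod_j(2t_j)\le\eps^{-1/40}$.
There are a PBD $\p$ of order $\sum_jt_j$ and disjoint intervals $J_1<\dots<J_D$ in $(0,1)$ with the following property:
every PBD $\q$ with $\dtv(\p,\q)\le\eps$ has exactly $t_j$ parameters in $J_j$, counted with multiplicity, for each $j$.
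\end{lemma}

\begin{proof}
We describe a parameter $p<1$ by its odds $p/(1-p)$, and use repeatedly that $\Pi\ge2^D\ge2$.
Let $x_j=j/(2Dt_j)$ for $1\le j\le D$, and $x_0=0$. Let $\p$ have $t_j$ parameters with odds $x_j$ for each $j\ge1$, so that
\[
f_\p(z)=\prod_{j=1}^D\Big(\frac{1+x_jz}{1+x_j}\Big)^{t_j}.
\]
Let $J_j$ be the set of $p\in[0,1)$ whose odds have $x_j$ as the nearest point among $x_0<x_1<\dots<x_D$, with ties resolved toward the smaller index.

We first compare power sums. Since $t_jx_j\le1/2$, on the disc $|z|\le1$ we have $|f_\p|\ge\prod_j(1-x_j)^{2t_j}\ge4^{-D}\ge\Pi^{-2}$.
Hence $|f_\q/f_\p-1|\le2\eps\Pi^2\le1/2$ there. In particular $f_\q$ has no zero in the closed disc, so the odds $y_i$ of the parameters of $\q$ lie in $[0,1)$.
Moreover, $\log(f_\q/f_\p)$ is analytic on the disc and bounded by $4\eps\Pi^2\le\Pi^{-36}$.
For $k\ge1$, its coefficient of $z^k$ is $\frac{(-1)^{k-1}}k\big(\sum_iy_i^k-\sum_jt_jx_j^k\big)$.
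By Cauchy's estimate, every polynomial $R$ with $R(0)=0$ and degree at most $2D+2\le\Pi^2$ satisfies
\begin{equation}\label{eq:moments}
\Big|\sum_iR(y_i)-\sum_{j=1}^Dt_jR(x_j)\Big|\le\Pi^{-34}\,\|R\| .
\end{equation}

Next we show that the $y_i$ are close to the $x_j$. Let $U(y)=\prod_{l=0}^D(y-x_l)$, so that $\|U\|\le2^D\le\Pi$.
As the $t_l$ are nonincreasing, $|x_j-x_l|\ge|j-l|/(2Dt_l)$ for all $j\ge0$ and $l\ge1$. Also $x_j-x_0=j/(2Dt_j)$ for $j\ge1$. Thus, for $0\le j\le D$,
\[
|U'(x_j)|\ge\frac{j!\,(D-j)!}{D^D\,\Pi}\ge\frac{(2e)^{-D}}{\Pi}\ge\Pi^{-4}.
\]
Let $\delta_i$ be the distance from $y_i$ to its nearest point $x_j$. Then $|y_i-x_l|\ge|x_j-x_l|/2$ for $l\ne j$, so $|U(y_i)|\ge\Pi^{-5}\delta_i$.
Applying (\ref{eq:moments}) to $R=U^2$ gives
\begin{equation}\label{eq:close}
\sum_i\delta_i^2\le\Pi^{10}\cdot\Pi^{-34}\cdot\Pi^2=\Pi^{-22}.
\end{equation}

Finally we count. Fix $j\ge1$, and let $n_j$ be the number of parameters of $\q$ in $J_j$.
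Let $\ell(y)=U(y)/\big((y-x_j)U'(x_j)\big)$, which equals $1$ at $x_j$ and vanishes at the other $x_l$, including $x_0=0$.
We have $\|\ell\|\le\Pi^5$, so $\ell$ is $\Pi^6$-Lipschitz on $[0,1]$. Put $\tau=\sum_i\ell(y_i)^2$.
By (\ref{eq:close}), the vector $(\ell(y_i))_i$ is within Euclidean distance $\Pi^{-5}$ of a $0/1$ vector with $n_j$ ones. Hence $|\sqrt\tau-\sqrt{n_j}|\le\Pi^{-5}$.
By (\ref{eq:moments}) with $R=\ell^2$, we have $|\sqrt\tau-\sqrt{t_j}|\le|\tau-t_j|\le\Pi^{-24}$.
Therefore $|\sqrt{n_j}-\sqrt{t_j}|\le\Pi^{-4}$.
If the integers $n_j$ and $t_j$ were different, this difference would be at least $1/(3t_j)>\Pi^{-2}$. So $n_j=t_j$.
\end{proof}

\noindent{\bf Remark.}
For small $\eps$, take $D=3$ and $t_1=t_2=t_3=\lfloor\eps^{-1/120}/2\rfloor$. The multiplicities of $\q$ in $J_2$ are all inner.
If $\q$ has rank $O(L)$, one of them is $\Omega(\eps^{-1/120}/L)$. So the bound on $M(\q)$ in Theorem~\ref{thm:product} cannot be improved to $\eps^{-o(1)}$.

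\begin{proof}[{\bf Proof of the lower bound in Theorem~\ref{thm:universal}}]
Let $\M$ be an $\eps$-universal family of at most $N$ partitions of $n$, each with at most $K$ parts.

We first consider point masses. Let $0\le k\le n$, and let $\q$ have a type $\lambda\in\M$ and satisfy $\q(k)\ge9/10$. Its parameters $q_1,\dots,q_n$ satisfy
\[
\prod_i\max\{q_i,1-q_i\}\ge\prod_i|1-2q_i|=|f_\q(-1)|\ge4/5 .
\]
So $\q$ gives probability at least $4/5$ to the integer $|\{i:q_i>1/2\}|$, which must then equal $k$.
Thus $k$ is a subset sum of $\lambda$. It follows that $N2^K\ge n+1$.

Next, $K=\Omega(L)$. This is clear if $K\ge n$. Otherwise $\mathcal E(n,K)\le\eps$, and Theorem~\ref{thm:rate} applies.
It remains to prove that $K=\Omega(L\ln L/\ln(2N))$. By what we have just shown, we may assume that $L$ is large and $N\le L$.

For $\lambda\in\M$ and $b\ge1$, define
\[
\rho_\lambda(b)=2^{-b}\sum_{i:\ \lambda_i\le2^b}\lambda_i .
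\]
At most $\rho_\lambda(b)$ disjoint groups of parts of $\lambda$ can each have sum $2^b$.
Summing a geometric series for each part gives $\sum_b\rho_\lambda(b)\le2K$.

Let $Z=\sum_{1\le b\le\sqrt L}1/b\ge\frac12\ln L$, and choose an integer $b\in[1,\sqrt L]$ with probability $1/(bZ)$.
Then $\E[b\,\rho_\lambda(b)]\le2K/Z$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:deficient}
\rho_\lambda(b)<d_b,\qquad\text{where } d_b=1+\lfloor4K/(bZ)\rfloor .
\end{equation}
Take $r=1+\lfloor\log_2N\rfloor$ independent samples. Since $N2^{-r}<1$, there is a set $X$ of at most $r$ integers in $[1,\sqrt L]$
such that every $\lambda\in\M$ satisfies (\ref{eq:deficient}) for some $b\in X$.

Let $(t_j)$ consist of $d_b$ copies of $2^b$ for each $b\in X$. Then $\Pi=\prod_j(2t_j)$ satisfies
\[
\log_2\Pi=\sum_{b\in X}(b+1)d_b\le r\big(8K/Z+2\sqrt L\big).
\]
Suppose that $\Pi\le\eps^{-1/40}$. Then $\sum_jt_j\le\Pi\le n$, so the distribution in Lemma~\ref{lem:rigid} is an $n$-PBD, after adding zero parameters.
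It is within distance $\eps$ of a PBD of some type $\lambda\in\M$.
By the lemma, $\lambda$ has disjoint groups of parts with sums $t_j$. Hence $\rho_\lambda(b)\ge d_b$ for all $b\in X$, contradicting the choice of $X$.

Therefore $r(8K/Z+2\sqrt L)>L/40$. Since $r\le1+\log_2L$ and $L$ is large, we have $2r\sqrt L\le L/80$.
We conclude that $K\ge LZ/(640r)=\Omega(L\ln L/\ln(2N))$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

We have determined the number of binomials needed to approximate a PBD up to an additive constant,
and the price of fixing their sizes in advance up to a constant factor. Three questions remain.

Does $e^{4Gd/\pi}\sup_n\mathcal E(n,d)$ converge as $d\to\infty$? Theorem~\ref{thm:rate} places it in $[1/4,85]$.
What is the optimal exponent of $1/\eps$ in Theorem~\ref{thm:product}?
Finally, how many multiplicity vectors are needed if their length must be $(\frac{\pi}{4G}+o(1))\ln(1/\eps)$ and a shift is allowed?
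Our construction loses a constant factor in length when it splits multiplicities into powers of two.

\appendix
\section*{Appendix}
\section{Omitted Proofs from Section~\ref{sec:structure}}\label{app}

\subsection{Proof of Lemma~\ref{lem:roos}.}
Let $X_1,\dots,X_\nu$ be independent Bernoulli variables with mean $p$, where $\nu=m-1+k$, and let $X$ be their sum.
For a $k$-element set $I$ of indices put $Y_I=\prod_{i\in I}\frac{X_i-p}{v}$.
Since $\E[\frac{X_i-p}{v}z^{X_i}]=z-1$, we have $\E[Y_Iz^X]=(z-1)^k\beta_p^{m-1}$.
The same identity then holds for the average $Y$ of all the $Y_I$.
The $Y_I$ are orthogonal and have second moment $v^{-k}$. Hence
\[
\|(1-z)^k\beta_p^{m-1}\|\le\E|Y|\le\sqrt{\E[Y^2]}=\Big(\binom{\nu}{k}v^k\Big)^{-1/2}\le\sqrt{k!}\,(mv)^{-k/2},
\]
where the last step uses $\binom{\nu}{k}\ge m^k/k!$.\qed

\subsection{Proof of Lemma~\ref{lem:butter}.}
The case $k=0$ is immediate. For $k\ge1$, the roots of $1+(-s^2)^k$ avoid the imaginary axis and are symmetric under $s\mapsto-s$ and under conjugation.
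Thus $B_k(s)B_k(-s)=1+(-s^2)^k$, which gives the first claim.

For $\mathrm{Re}\,\zeta<0$, the Poisson formula for the right half-plane gives
$\ln|1-\zeta|=\frac1\pi\int_{-\infty}^\infty\frac{\ln|it-\zeta|}{1+t^2}\,dt$.
Summing over the roots of $B_k$, we get
\[
\ln\big(B_k(1)^2\big)=\frac2\pi\int_0^\infty\frac{\ln(1+t^{2k})}{1+t^2}\,dt .
\]
The difference $\ln(1+t^{2k})-2k\max\{0,\ln t\}$ lies in $[0,\ln2]$, and $\frac2\pi\frac{dt}{1+t^2}$ is a probability measure on $(0,\infty)$.
Finally, the substitution $t\mapsto1/t$ and termwise integration give
\[
\int_1^\infty\frac{\ln t}{1+t^2}\,dt=\int_0^1\frac{-\ln t}{1+t^2}\,dt=\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}=G .
\]
Hence $\kappa k\le\ln\big(B_k(1)^2\big)\le\kappa k+\ln2$.\qed

\end{document}
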